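# Beyond 1 − 1/e for Disease Outreach in Dynamic Populations: An Exact Threshold for the Linearized Model and the Cost of Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilder, Suen, and Tambe gave a $(1-1/e)$-approximation for dividing an outreach budget among the groups of their MCF-SIS disease model. Their analysis holds the number of susceptible agents fixed. Let $p<1$ be the largest share of a group's uncleared cases that outreach can clear in one step, and let $T$ be the horizon. In their setting we achieve the ratio $(1-e^{-p})/p-\epsilon$ with $O((1+pT)/\epsilon)$ gradient evaluations. The constant always exceeds $1-1/e$. It is optimal unless P = NP, when the horizon, budget and time-varying inflows are part of the input. The ratio extends to sampled scenarios with bounded benefits. For bounded budgets and clearance rates bounded away from 1, we reach $1-\epsilon$ in polynomial time.

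We then let the susceptible population respond to treatment. Under a monotonicity condition, and with prevalence at most $\theta\le 1/2$, we obtain a guarantee that loses a further factor $e^{-O(\theta T)}$. For fixed $p$ and large $\theta T$, avoiding a loss exponential in $\theta T$ is NP-hard.

## Introduction

A campaign against tuberculosis or gonorrhea must decide which demographic groups to reach, while people age and infect one another over many years. Wilder, Suen, and Tambe (2018) formalized this decision in the MCF-SIS model. They showed that the benefit of outreach is continuous submodular, and their DOMO algorithm secures a $1-1/e-\epsilon$ share of the best possible benefit. This bound leaves more than a third of the benefit unaccounted for.

Later general-purpose methods reach the same constant from stochastic gradients (Mokhtari, Hassani, and Karbasi 2020; Zhang et al. 2022). For objectives of curvature $\chi$, the constant improves to $1-\chi/e$ (Sviridenko, Vondrák, and Ward 2017; Sadeghi and Fazel 2021). In MCF-SIS, however, $\chi$ can be $1-(1-p)^{T-1}$, so this gain vanishes over long horizons.

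The closest earlier result is due to Barman, Fawzi, and Fermé (2021); see also Dudycz et al. (2020). They found the tight ratio
$$\alpha(p)=\frac{1-e^{-p}}{p}$$
for a discrete coverage problem in which each chosen set covers each of its elements with probability $p$. Their linear program, and its recent acceleration (Fahrbach, Liaee, and Zadimoghaddam 2026), need the elements as an explicit list. In MCF-SIS the counterparts of the elements are exponentially many chains of infection. These chains may revisit a group, and the decisions are continuous with unequal caps.

A separate difficulty is that submodularity relies on treating the number of susceptible agents as independent of the policy. We know of no approximation guarantee for MCF-SIS without this linearization.

We contribute four results.

*First*, in the linearized model our algorithm EXPO achieves $\alpha(p)-\epsilon$ in time $O((1+pT)Tn^2/\epsilon)$ for $n$ groups (Theorem 1). DOMO achieves $1-1/e-\epsilon$ in time $O(KT^3n^\omega/\epsilon)$, where $K$ is the budget and $\omega$ is the matrix multiplication exponent. When $K$ is bounded and clearance rates are bounded away from 1, we also obtain a polynomial-time approximation scheme (Theorem 2).

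*Second*, the ratio holds with high probability when the parameters are random and the benefit in any scenario is at most a known multiple of the optimal expected benefit (Theorem 3).

*Third*, we remove the linearization for monotone dynamics (Theorem 4). The price is governed by prevalence times horizon, $\theta T$.

*Fourth*, we prove lower bounds for instances with time-varying inflows and unrestricted horizon and budget (Theorem 5). For each fixed rational $p$, the constant $\alpha(p)$ is optimal in the linearized model, and without linearization the best ratio is $e^{-\Theta(\theta T)}$ for large $\theta T$. Low prevalence alone therefore does not make the problem approximable.

## MCF-SIS: frozen and full dynamics

There are $n$ groups. At time $t$, the vectors $N^t$, $S^t$ and $I^t$ count all agents, susceptible agents and infected agents. The matrix $M$ describes movement between groups and $\beta$ describes contacts. The vectors $\mu$, $d$ and $\nu$ give the rates of natural death, disease death and clearance, and $\tilde I^t$ is the inflow of infected agents. All data are nonnegative, and $\mu,d\le1$.

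Write $\circ$ for the coordinatewise product, and set $B^t=\operatorname{diag}(1-\mu)\,\beta\operatorname{diag}(1/N^t)$. An empty group infects nobody, so we read $1/0$ as $0$. The dynamics are
$$I^{t+1}=M^\top\big(S^t\circ B^tI^t+(1-\nu)\circ(1-d)\circ I^t\big)+\tilde I^t. \tag{1}$$

Following Wilder et al., we take $N^t$ as given. In the **frozen model**, $S^t$ is given as well. This is the linearized model to which their theorems apply. In the **full model**, $S^t=N^t-I^t$, so (1) is nonlinear.

**Interventions:** Outreach raises clearance from the status quo $L$ to $\nu=L+u$, where $u$ lies in
$$\mathcal Q=\Big\{u:\ 0\le u\le U-L,\ \sum_i u_i\le K\Big\}.$$
Here $U_{\max}=\max_iU_i<1$. We may assume $U_i-L_i\le K$ for all $i$. The *leverage* of a frozen instance is
$$p=\max_i\frac{U_i-L_i}{1-L_i}<1 .$$

**Optimization formulation:** For a cost vector $c\ge0$, the burden is $F(u)=\sum_{t=1}^Tc^\top I^t$. We maximize the averted burden $G(u)=F(0)-F(u)$, and $u^*$ denotes a maximizer.

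Wilder et al. maximize a constant minus $F$, where the constant makes the objective nonnegative. The smallest such constant is $F(0)$, so a ratio for our $G$ implies the same ratio for any of theirs. Throughout, $0<\epsilon<1$, and running times count arithmetic operations and evaluations of $\exp$.

## Algorithmic approach

We will replace $G$ by a concave function that is uniformly close to it. To cover both models, we work with a slightly more general recursion:
$$J^{t+1}=M^\top\big(C^tJ^t+g^t\circ(1-\lambda^t\circ u)\circ J^t\big)+f^t. \tag{2}$$
All data, including $J^0$, are nonnegative. We call (2) a *linear system of leverage at most $p$* if $\lambda_i^t(U_i-L_i)\le p\le1$ for all $i,t$. Its functions $F$ and $G$ are defined as above, with $J$ in place of $I$.

The frozen model is the case
$$C^t=\operatorname{diag}(S^t)B^t,\qquad g^t=(1-L)\circ(1-d),\qquad \lambda^t=1/(1-L),\qquad f^t=\tilde I^t .$$

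The first lemma is the posynomial expansion of Wilder et al., with its degree recorded.

**Lemma 1.** *For a linear system of leverage at most $p$,*
$$G(u)=\sum_z a_z\Big(1-\prod_{j=1}^T\big(1-\ell_{zj}(u)\big)\Big).$$
*The sum is finite, $a_z\ge0$, and each $\ell_{zj}$ is zero or has the form $\lambda_i^tu_i$. In particular, $0\le\ell_{zj}\le p$ on $\mathcal Q$.*

*Proof.* Unroll (2). Each time step multiplies a term by a nonnegative constant and by at most one factor $1-\lambda_i^tu_i$. Pad each product with factors equal to 1, and subtract from the value at $u=0$. □

We call the terms $z$ *chains*. Let $s_z=\sum_j\ell_{zj}$ and define
$$H(u)=\sum_za_z\big(1-e^{-s_z(u)}\big).$$
Each $s_z$ is linear, so $H$ is concave. Gaining concavity by replacing $1-x$ with $e^{-x}$ is the Poisson rounding idea of Dughmi, Roughgarden, and Yan (2011). It is useful here because the replacement can be made inside (2), so the chains never have to be listed.

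**Lemma 2.** *On $\mathcal Q$ we have $\alpha(p)\,G\le H\le G$.*

*Proof.* Write $\alpha=\alpha(p)$. For $\ell\in[0,p]$, convexity of the exponential gives
$$1-\ell\le e^{-\ell}\le1-\alpha\ell .$$
The left inequality proves $H\le G$.

For the other bound, fix a chain and let $\psi(x)=1-\prod_j(1-x\ell_{zj})$. A product of nonnegative, nonincreasing affine functions is convex. Hence $\psi$ is concave on $[0,1]$, and $\psi(0)=0$. It follows that $1-e^{-s_z}\ge\psi(\alpha)\ge\alpha\psi(1)$. Summing over chains completes the proof. □

The function $\alpha$ decreases from $\alpha(0)=1$ to $\alpha(1)=1-1/e$, and $\alpha(p)\ge1-p/2$.

## The EXPO algorithm

EXPO (Exponential Outreach) applies the method of Frank and Wolfe (1956) to $H$. Unlike DOMO, it can withdraw budget that it assigned in earlier iterations.

**Algorithm 1** EXPO($\epsilon$)

1. Set $A\leftarrow pT+8$, $R\leftarrow\lceil 8A/\epsilon\rceil$ and $u^0\leftarrow0$.
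2. For $k=0,\dots,R-1$:
   - choose $y^k\in\arg\max_{y\in\mathcal Q}\langle\nabla H(u^k),y\rangle$;
   - set $\eta_k\leftarrow4/(k+4A)$;
   - set $u^{k+1}\leftarrow u^k+\eta_k(y^k-u^k)$.
3. Return $u^R$.

**Gradient oracle:** Put $\hat g^t=g^t\circ\exp(-\lambda^t\circ u)$. Run (2) forward with $\hat g^t$ in place of $g^t\circ(1-\lambda^t\circ u)$. The resulting burden is $F(0)-H(u)$. Then run backward, starting from $\pi^T=c$:
$$\pi^t=c+\big(C^t+\operatorname{diag}(\hat g^t)\big)^\top M\pi^{t+1}.$$
The chain rule gives
$$\nabla H(u)=\sum_{t=0}^{T-1}(M\pi^{t+1})\circ\lambda^t\circ\hat g^t\circ J^t .$$
The two passes take $O(Tn^2)$ time.

**Linear optimization oracle:** As in DOMO, this step is a fractional knapsack problem, which sorting solves.

**Convergence analysis:** We need a relative error bound, so we compare the second-order term with $H$ itself rather than with a Lipschitz constant.

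**Lemma 3.** *Let $b=pT$, let $u,y\in\mathcal Q$, and let $\Gamma=\langle\nabla H(u),y-u\rangle$. For $0\le\eta\le1/2$,*
$$H(u+\eta(y-u))\ge H(u)+\eta\Big(1-\frac{\eta b}2\Big)\Gamma-\frac{\eta^2}2(b+8)H(u).$$

*Proof.* Fix a chain, and put $s=s_z(u)$ and $x=s_z(y)-s$. Both $s$ and $s+x$ lie in $[0,b]$. By Taylor's theorem,
$$1-e^{-s-\eta x}=1-e^{-s}+\eta xe^{-s}-\tfrac12\eta^2x^2e^{-s'}$$
for some $s'$ between $s$ and $s+\eta x$. We claim that
$$x^2e^{-s'}\le b\,xe^{-s}+(b+8)(1-e^{-s}). \tag{3}$$

If $x\ge0$, then $s'\ge s$ and $x\le b$, so the first term on the right suffices.

If $x<0$, then $|x|\le s$ and $s'\ge s/2$. We also have
$$1-e^{-s}-se^{-s}=\int_0^s ve^{-v}\,dv\ \ge\ \tfrac18s^2e^{-s/2}.$$
This shows both that $x^2e^{-s'}\le8(1-e^{-s})$ and that $xe^{-s}+1-e^{-s}\ge0$. Together these give (3).

Substitute (3) into the Taylor expansion, multiply by $a_z$, and sum. □

**Theorem 1.** *For every linear system of leverage at most $p$, and in particular for the frozen model, EXPO returns $u\in\mathcal Q$ with*
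$$G(u)\ge\Big(\frac{1-e^{-p}}p-\epsilon\Big)G(u^*).$$
*It uses $\lceil8(pT+8)/\epsilon\rceil$ iterations, each taking $O(Tn^2)$ time.*

*Proof.* Let $H^*=\max_{\mathcal Q}H$. If $H^*=0$, then $G=0$ on $\mathcal Q$ by Lemma 2 and there is nothing to prove. Otherwise put $\delta_k=1-H(u^k)/H^*$.

Concavity and the choice of $y^k$ give $\Gamma\ge\delta_kH^*$. Since $\eta_k\le1/A$, we have $\eta_k\le 1/2$ and $\eta_kb\le1$. Lemma 3 therefore yields
$$\delta_{k+1}\le(1-\eta_k/2)\,\delta_k+A\eta_k^2/2 .$$

We show by induction that $\delta_k\le8A/j$, where $j=k+4A$. This holds at $k=0$ because $\delta_0\le1$. For the inductive step,
$$\delta_{k+1}\le\Big(1-\frac2j\Big)\frac{8A}j+\frac{8A}{j^2}=\frac{8A(j-1)}{j^2}\le\frac{8A}{j+1}.$$
Hence $\delta_R\le\epsilon$. By Lemma 2,
$$G(u^R)\ge H(u^R)\ge(1-\epsilon)H(u^*)\ge(1-\epsilon)\,\alpha(p)\,G(u^*).\qquad\square$$

For tuberculosis, Wilder et al. report $U=1.05L$ and $L_i\le0.13$. These values give $p<0.0075$, so $\alpha(p)>0.996$ at every horizon. DOMO's guarantee is $0.632$, and the worst-case curvature bound at $T=25$ is about $0.94$.

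**Bounded budgets:** Leverage can be reduced by guessing a coarse version of the optimum, in the spirit of partial enumeration (Sviridenko 2004).

**Theorem 2.** *In the frozen model, a $(1-\epsilon)$-approximation can be found with at most $(n+1)^{K/(\epsilon(1-U_{\max}))}$ calls to EXPO$(\epsilon/2)$.*

*Proof.* Let $\delta=\epsilon(1-U_{\max})$. Enumerate the points $v\in\mathcal Q$ whose coordinates are multiples of $\delta$. There are at most $(n+1)^{K/\delta}$ of them.

For each $v$, run EXPO with status quo $L+v$, caps $\min(U,L+v+\delta)$, and budget $K-\sum_iv_i$. Add $v$ to its output, and return the best allocation found.

Each subproblem has leverage at most $\epsilon$, so it is solved with ratio $\alpha(\epsilon)-\epsilon/2\ge1-\epsilon$. When $v$ is $u^*$ rounded down, $u^*-v$ is feasible in the subproblem. The resulting allocation then has value at least
$$G(v)+(1-\epsilon)\big(G(u^*)-G(v)\big)\ge(1-\epsilon)G(u^*),$$
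because $G(v)\ge0$. □

## Stochastic optimization

Now let the parameters $\xi$ be drawn from an arbitrary distribution. Each $\xi$ defines a linear system of leverage at most $p$, with the same $\mathcal Q$ and $T$. Write $\bar G(u)=\mathbb E\,G(u,\xi)$ and $\mathrm{OPT}=\max_{\mathcal Q}\bar G$.

An average of functions of the form in Lemma 1 has that form again. Theorem 1 therefore applies to any explicit list of scenarios, with gradients averaged. For a general distribution, we draw one batch of scenarios and reuse it in every iteration (Kleywegt, Shapiro, and Homem-de-Mello 2002).

**Theorem 3.** *Suppose that $\mathrm{OPT}>0$ and that $G(u,\xi)\le\kappa\,\mathrm{OPT}$ for all $u\in\mathcal Q$ and all $\xi$. Let $m=\lceil nT/\epsilon\rceil$, and run EXPO$(\epsilon)$ on the average of*
$$r=\big\lceil3\kappa\epsilon^{-2}\ln\big(4(m+1)^n/\delta\big)\big\rceil$$
*independent scenarios. With probability at least $1-\delta$, its output satisfies $\bar G(u)\ge(\alpha(p)-5\epsilon)\,\mathrm{OPT}$.*

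*Proof.* We may assume $5\epsilon<\alpha(p)$. Let $G_r$ be the sample average and let $u^*$ maximize $\bar G$. Consider the grid of feasible points whose $i$th coordinate is a multiple of $(U_i-L_i)/m$.

At any feasible point, $G(u,\xi)$ lies in $[0,\kappa\,\mathrm{OPT}]$ and has variance at most $\kappa\,\mathrm{OPT}^2$. Bernstein's inequality gives
$$\Pr\big[|G_r(u)-\bar G(u)|>\epsilon\,\mathrm{OPT}\big]\le2e^{-r\epsilon^2/(3\kappa)}.$$
With probability at least $1-\delta$, no such deviation occurs on the grid or at $u^*$. On this event, Theorem 1 shows that the output satisfies $G_r(u)\ge(\alpha(p)-2\epsilon)\,\mathrm{OPT}$.

Round $u$ down to a grid point $u'$. Let $v^i$ be the grid point that spends $U_i-L_i$ on group $i$ and nothing elsewhere. For every chain,
$$\sum_j\ell_{zj}(v^i)\le T\max_j\ell_{zj}(v^i)\le T\Big(1-\prod_j\big(1-\ell_{zj}(v^i)\big)\Big).$$
Summing over chains gives $(U_i-L_i)\,\partial_iG_r(0)\le T\,G_r(v^i)$. By Lemma 1, each partial derivative of $G_r$ is largest at $0$. Hence
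$$G_r(u)-G_r(u')\le\frac Tm\sum_iG_r(v^i)\le\frac{nT}m(1+\epsilon)\,\mathrm{OPT}\le2\epsilon\,\mathrm{OPT}.$$
Finally, $\bar G$ is monotone, so
$$\bar G(u)\ge\bar G(u')\ge G_r(u')-\epsilon\,\mathrm{OPT}\ge(\alpha(p)-5\epsilon)\,\mathrm{OPT}.\qquad\square$$

Some dependence on $\kappa$ is unavoidable, since all but a $1/\kappa$ fraction of scenarios could be free of disease. Wilder et al. state their sample bound in different parameters. The improvement we claim here is in the ratio.

## Removing the linearization

In the full model, curing an agent also creates a susceptible agent. This feedback can produce increasing returns, so $G$ need not be submodular. We compare $G$ with a linear system built around the status quo.

Let $\bar I^t$ be the trajectory under $u=0$. Put $\bar S^t=N^t-\bar I^t$, and let $\rho^t=B^t\bar I^t$ be the force of infection. We assume that, for some $\theta<1$ and all $t$,
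$$0\le\bar I^t\le\theta N^t\qquad\text{and}\qquad\rho^t\le(1-U)\circ(1-d). \tag{A}$$
The first condition bounds prevalence. The second is a monotonicity condition: an infected agent is at least as likely as a susceptible one to be infected at the next step. Both can be checked on the status quo trajectory.

Write $q=(1-L)\circ(1-d)$. The *tangent system* is (2) with $J^0=I^0$ and
$$C^t=\operatorname{diag}(\bar S^t)B^t,\qquad g^t=q-\rho^t,\qquad \lambda_i^t=\frac{1-d_i}{g_i^t},\qquad f^t=M^\top(\rho^t\circ\bar I^t)+\tilde I^t .$$
By (A), $g^t\ge(1-d)\circ(U-L)\ge 0$. Where $g_i^t=0$ we set $\lambda_i^t=0$. In all cases $g^t\circ\lambda^t\circ u=(1-d)\circ u$ on $\mathcal Q$.

The tangent system has leverage $\hat p=\max_{i,t}\lambda_i^t(U_i-L_i)\le1$. Let $\hat G$ be its averted burden, and define
$$\zeta=\min(1,\hat pT)\,\frac{\theta}{1-\theta}.$$

**Lemma 4.** *Under (A), every $u\in\mathcal Q$ satisfies $0\le I^t\le\bar I^t$ for all $t\le T$, and*
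$$\hat G(u)\le G(u)\le e^{\zeta T}\hat G(u).$$

*Proof.* Let $v=(1-d)\circ u$, so that $v\le\hat p\,g^t\le\hat p\,q$. Put $D^t=\bar I^t-I^t$ and $E^t=\bar I^t-J^t$. Subtracting the recursions, and dropping time indices on the right, gives
$$\begin{aligned}
E^{t+1}&=M^\top\big(\bar S\circ BE+(g-v)\circ E+v\circ\bar I\big),\\
D^{t+1}&=M^\top\big(\bar S\circ BD+(g-v)\circ D+v\circ\bar I+D\circ BD\big).
\end{aligned}$$
All coefficients are nonnegative, and $D^0=E^0=0$. By induction, $0\le E^t\le D^t$.

Next we show that $D^t\le\sigma_t\bar I^t$, where $\sigma_t=1-(1-\hat p)^t$. Suppose this holds at time $t$, and write $\sigma=\sigma_t$. Substituting it into the recursion, and using $g=q-\rho$ and $\sigma^2\le\sigma$, gives
$$D^{t+1}\le M^\top\big(\sigma\,\bar S\circ\rho+\sigma\,q\circ\bar I+(1-\sigma)\,v\circ\bar I\big)\le\big(\sigma+(1-\sigma)\hat p\big)\,\bar I^{t+1}.$$
The last factor is $\sigma_{t+1}$, which completes the induction. In particular, $0\le I^t\le\bar I^t$.

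For $t\le T$ we have $\sigma_t\le\min(1,\hat pT)$. Also $\bar I^t\le\frac\theta{1-\theta}\bar S^t$. Hence $D\le\zeta\bar S$, and the quadratic term satisfies $D\circ BD\le\zeta\,\bar S\circ BD$. A last induction gives $D^t\le(1+\zeta)^tE^t$. Multiply by $c^\top$ and sum over $t$. □

**Theorem 4.** *Consider the full model under (A).*

*(a) EXPO, run on the tangent system, returns $u$ with*
$$G(u)\ge(\alpha(\hat p)-\epsilon)\,e^{-\zeta T}\,G(u^*).$$

*(b) Suppose $\Delta>0$ satisfies $1-U_i-\rho_i^t/(1-d_i)\ge\Delta$ for all $t$ and all groups with $U_i>L_i$ and $d_i<1$. Let*
$$\delta=\frac{\epsilon\Delta}{1+2\theta T^2/(1-\theta)}.$$
*Then a $(1-\epsilon)$-approximation can be found with at most $(n+1)^{K/\delta}$ calls to EXPO$(\epsilon/2)$.*

*Proof.* For (a), we may assume $\epsilon\le\alpha(\hat p)$. Lemma 4 and Theorem 1 give
$$G(u)\ge\hat G(u)\ge(\alpha(\hat p)-\epsilon)\hat G(u^*)\ge(\alpha(\hat p)-\epsilon)e^{-\zeta T}G(u^*).$$

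For (b), repeat the enumeration of Theorem 2 with this $\delta$. By Lemma 4, moving the status quo to $L+v$ does not increase prevalence or the force of infection, and $G(v)\ge0$. Each subproblem therefore satisfies (A), and its tangent system has leverage at most $\delta/\Delta$. By (a), it is solved with ratio at least
$$1-\frac\epsilon2-\frac\delta\Delta\Big(\frac12+\frac{\theta T^2}{1-\theta}\Big)=1-\epsilon .$$
The rest of the proof of Theorem 2 applies unchanged. □

Part (a) extends to random parameters when (A) holds in every scenario, with common bounds $\theta$ and $\hat p$. One applies Theorem 3 to the tangent systems, with $\kappa e^{\zeta T}$ in place of $\kappa$, and then applies Lemma 4.

## Limits on approximation

We start from the following published gap.

**Lemma 5** (Barman, Fawzi, and Fermé 2021, Theorem 4 as proved in their Section 3.2, with Proposition B.2). *Fix a rational $p\in(0,1)$. There is a constant $c_0\in(0,1)$ such that the following holds for every $\delta>0$. Given a family $\mathcal E$ of subsets of $[m]$ and an integer $k$, define*
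$$V=\max_{|S|=k}\ \frac1{|\mathcal E|}\sum_{W\in\mathcal E}\big(1-(1-p)^{|S\cap W|}\big).$$
*It is NP-hard to distinguish $V\ge c_0$ from $V\le(\alpha(p)+\delta)c_0$.*

Consider the polynomial
$$\Psi(u)=\frac1{|\mathcal E|}\sum_{W\in\mathcal E}\prod_{i\in W}(1-u_i)$$
on the set $\{u\in[0,p]^m:\sum_iu_i\le pk\}$. It is nonincreasing, and it is concave along any line that transfers budget between two coordinates. As in pipage rounding (Ageev and Sviridenko 2004), its minimum is therefore attained with $k$ coordinates equal to $p$ and the rest zero. Thus $\min\Psi=1-V$.

The next lemma builds such polynomials into a disease model. The idea is to let time-varying inflows determine which groups an infection visits.

**Lemma 6.** *Let $\Phi(u)=\sum_zb_z\prod_{j=1}^{l_z}(1-u_{i(z,j)})$ be given explicitly, with $m$ variables and positive rational weights summing to 1. For rational $p,\theta\in(0,1)$, one can construct in polynomial time an instance with burden $F=\theta\Phi$ in both models. Its groups are ages, its contact matrix has rank one, and it satisfies (A). It has $L=0$, with caps $p$ on $m$ groups and $0$ on the others.*

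*Proof.* Order the ages as
$$Z_0,\ X_1,Y_1,Z_1,\ \dots,\ X_m,Y_m,Z_m,\ X_*,Y_* .$$
Agents advance one age per step and leave after $Y_*$. Set $\mu=d=1$ at the $Z$ ages and $\mu=d=0$ elsewhere. Let $\beta$ equal 1 in every entry with an $X$ row and a $Z$ column, and 0 otherwise. The variable $u_i$ is the clearance rate at age $Y_i$. The cost vector charges only $Y_*$.

Start with an empty population and process the terms one after another. For a term $z$ that starts at time $t$, the inflows are as follows.

- At time $t$, one unit of population enters $Z_0$, with a fraction $\theta$ infected.
- At time $t+2(j-1)$, one susceptible unit enters $X_{i(z,j)}$, for $j=1,\dots,l_z$.
- At time $t+2l_z$, a susceptible cohort of size $b_z$ enters $X_*$.

The next term starts at time $t+2l_z+2$.

Whenever a cohort is at an $X$ age, exactly one $Z$ age is occupied. The new cohort acquires the infected fraction of that older cohort, which then dies. Passing through $Y_i$ multiplies the fraction by $1-u_i$, and the cohort reaches $Z_i$ just as the next one enters. So $Y_*$ holds $\theta b_z\prod_j(1-u_{i(z,j)})$ infected agents for exactly one step. Summing over terms gives $F=\theta\Phi$.

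Population sizes do not depend on $u$, and every exposed cohort is entirely susceptible. The frozen and full models therefore coincide. Prevalence never exceeds $\theta$. The force of infection is at most $\theta$ at the $X$ ages, where $U=d=0$, and is zero elsewhere. Hence (A) holds. □

**Theorem 5.** *Fix a rational $p\in(0,1)$. The following statements hold for deterministic instances with $c=\mathbf 1$, when the horizon, budget and inflows are part of the input.*

*(a) For every $\epsilon>0$, it is NP-hard to achieve ratio $\alpha(p)+\epsilon$ in the frozen model with leverage $p$. This holds even when the groups are ages and $\beta$ has rank one.*

*(b) There are constants $\gamma,\Lambda_0>0$, depending only on $p$, with the following property. For every $\Lambda\ge\Lambda_0$, it is NP-hard to achieve ratio $e^{-\gamma\Lambda}$ in the full model on instances that satisfy (A) with $\hat p=p$, $\theta\le1/2$ and $\theta T\le\Lambda$.*

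*Proof.* We first use cost vectors that charge a single group, and remove this restriction at the end. In both parts, $K=pk$.

(a) Apply Lemma 6 to $\Psi$. Then $\max G=\theta V$, and Lemma 5 with $\delta=\epsilon/2$ gives the result.

(b) Fix $\delta<1-\alpha(p)$ in Lemma 5. Put $c_1=1-c_0$ and $c_2=1-(\alpha(p)+\delta)c_0$, so that $0<c_1<c_2<1$. It is NP-hard to distinguish $\min\Psi\le c_1$ from $\min\Psi\ge c_2$. We will enlarge this gap by taking a power, and then pass it through a saturating epidemic.

Let
$$h=\Big\lfloor\frac{\Lambda-1}{2\ln(1/c_1)}\Big\rfloor .$$
Since $h$ is a constant, $\Psi^h$ has a polynomial-size expansion. Apply Lemma 6 to it, but let agents remain in $Y_*$ forever. At some polynomially bounded time $T_0$, independent of $\theta$, the group $Y_*$ holds one unit of population with infected fraction $\theta\Psi(u)^h$.

Add four groups $X',P,X'',Y''$, each with $\mu=d=0$.

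- Agents move from $X'$ to $P$, where they stay. They move from $X''$ to $Y''$ and then leave.
- The new contacts are $\beta_{X',Y_*}=\beta_{X'',P}=1$ and $\beta_{P,P}=1/2$.
- Clearance is fixed at $(1-\theta)/2$ in $P$, and at $0$ in the other three groups.

One susceptible unit enters $X'$ at time $T_0$, and another enters $X''$ at time $T_0+1+\tau$, where
$$\tau=\big\lfloor2h\ln(1/c_1)/\theta\big\rfloor .$$
Set $T=T_0+\tau+2$ and charge only $Y''$.

The infected fraction in $P$ starts at $x_0=\theta\Psi(u)^h$ and evolves by
$$x_{t+1}=x_t\Big(1+\frac{\theta-x_t}2\Big).$$
The burden is $x_\tau$. Since $\theta-x_{t+1}=(\theta-x_t)(1-x_t/2)$, the sequence stays in $(0,\theta]$. Under $u=0$ it equals $\theta$ throughout. Condition (A) continues to hold. Also $\hat p=p$, because the treatable groups have $\rho=d=0$.

Put $o_t=\theta/x_t-1$. Then $G(u)=\theta\,o_\tau/(1+o_\tau)$, and
$$o_{t+1}=o_t\Big(1-\frac{\theta/2}{1+(\theta-x_t)/2}\Big).$$
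Consequently,
$$(1-\theta/2)^\tau\,o_0\le o_\tau\le(1+\theta/2)^{-\tau}\,o_0 .$$
Both coefficients tend to $c_1^h$ as $\theta\to0$. Choose an inverse-polynomial $\theta\le1/(T_0+2)$ small enough that both lie in $[c_1^h/2,\,2c_1^h]$. Then $T$ is polynomially bounded and $\theta T\le\Lambda$.

Take $\Lambda_0$ large enough that $c_1^h\le1/2$. There are two cases.

- If $\Psi(u)\le c_1$, then $o_0\ge c_1^{-h}/2$. Hence $o_\tau\ge1/4$ and $G(u)\ge\theta/5$.
- If $\Psi(u)\ge c_2$, then $o_0\le c_2^{-h}$. Hence $G(u)\le2\theta(c_1/c_2)^h$.

Suppose an algorithm has ratio greater than $10(c_1/c_2)^h$. Whenever $\min\Psi\le c_1$, it must return a point with $\Psi(u)<c_2$, so it decides the gap problem. For
$$\gamma=\frac{\ln(c_2/c_1)}{4\ln(1/c_1)}$$
and sufficiently large $\Lambda_0$, we have $e^{-\gamma\Lambda}>10(c_1/c_2)^h$. This proves (b) for the chosen cost vector.

Finally, we pass to $c=\mathbf 1$. Multiply the size of every cohort that ends in the charged group by $w$. No infected fraction changes. Every other group always holds at most $\theta$ infected agents, so these groups contribute at most $nT\theta$ to the burden. The new averted burden, divided by $w$, is thus within $nT\theta/w$ of the old one. Both gaps above are constant multiples of $\theta$, so they survive when $w$ is a large constant multiple of $nT$. □

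Part (a) matches Theorem 1. On the instances of part (b), Theorem 4 gives ratio at least $(1-1/e-\epsilon)e^{-2\Lambda}$. The best ratio on that class is therefore $e^{-\Theta(\Lambda)}$ unless P = NP.

## Conclusion and additional related work

In the linearized MCF-SIS model, the best polynomial-time ratio at leverage $p$ is $(1-e^{-p})/p$ unless P = NP, and one concave program attains it up to $\epsilon$. With responsive susceptibles and monotone dynamics, the additional loss is controlled by prevalence times horizon. Our lower bounds use long horizons and time-varying inflows, so they do not cover fixed horizons or stationary populations. We have not determined the best constant in the exponent of Theorem 5(b). The numerical ratios above are worst-case bounds, not experimental results.

Karimi et al. (2017) optimize concave relaxations of stochastic coverage functions, with ratio $1-1/e$. Preciado et al. (2014) solve epidemic allocation problems by geometric programming, which requires costs that are convex in logarithmic coordinates. The linear budget used here does not have that form. Lemma 5 descends from Feige's (1998) hardness theorem for coverage. Following a covering instance with a threshold gadget is familiar from influence maximization (Kempe, Kleinberg, and Tardos 2003). In Theorem 5(b), the threshold comes from ordinary SIS saturation at arbitrarily low prevalence.

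## References

Ageev, A. A., and Sviridenko, M. 2004. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8:307–328.

Barman, S.; Fawzi, O.; and Fermé, P. 2021. Tight approximation guarantees for concave coverage problems. In *STACS*. arXiv:2010.00970.

Dudycz, S.; Manurangsi, P.; Marcinkowski, J.; and Sornat, K. 2020. Tight approximation for proportional approval voting. In *IJCAI*.

Dughmi, S.; Roughgarden, T.; and Yan, Q. 2011. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*.

Fahrbach, M.; Liaee, M.; and Zadimoghaddam, M. 2026. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4):634–652.

Frank, M., and Wolfe, P. 1956. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3:95–110.

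Karimi, M. R.; Lucic, M.; Hassani, H.; and Krause, A. 2017. Stochastic submodular maximization: The case of coverage functions. In *NIPS*.

Kempe, D.; Kleinberg, J.; and Tardos, É. 2003. Maximizing the spread of influence through a social network. In *KDD*.

Kleywegt, A. J.; Shapiro, A.; and Homem-de-Mello, T. 2002. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization* 12(2):479–502.

Mokhtari, A.; Hassani, H.; and Karbasi, A. 2020. Stochastic conditional gradient methods: From convex minimization to submodular maximization. *Journal of Machine Learning Research* 21.

Preciado, V. M.; Zargham, M.; Enyioha, C.; Jadbabaie, A.; and Pappas, G. J. 2014. Optimal resource allocation for network protection against spreading processes. *IEEE Transactions on Control of Network Systems* 1(1):99–108.

Sadeghi, O., and Fazel, M. 2021. Fast first-order methods for monotone strongly DR-submodular maximization. arXiv:2111.07990.

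Sviridenko, M. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters* 32(1):41–43.

Sviridenko, M.; Vondrák, J.; and Ward, J. 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research* 42(4):1197–1218.

Wilder, B.; Suen, S.-C.; and Tambe, M. 2018. Preventing infectious disease in dynamic populations under uncertainty. In *AAAI*.

Zhang, Q.; Deng, Z.; Chen, Z.; Hu, H.; and Yang, Y. 2022. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*.
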